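# On the Approximability of Min-Max Sum Clustering in One and Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the partition of n points into k clusters so that the largest sum of pairwise distances within a cluster is as small as possible. When k is part of the input, approximation within any constant ratio below $(4+\sqrt{13+6\sqrt3})/3=2.9455\ldots$ is shown to be NP-hard in the Euclidean plane. The previous bound was 1.16. In the rectilinear plane, every constant ratio below 3 is NP-hard. On a line, the decision problem is NP-complete for two clusters, and strongly NP-complete when k is part of the input. The one-dimensional problem has a quasi-polynomial approximation scheme, so no constant ratio above one is NP-hard there unless NP has quasi-polynomial algorithms.

**Keywords:** clustering, hardness of approximation, geometric reductions.

## I. INTRODUCTION

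The sum of the pairwise distances in a cluster accounts for both its spread and its population. Minimizing the largest such sum is therefore a natural way to ask for clusters that are compact and evenly loaded. Gonzalez [G1] studied this objective alongside the largest cluster diameter, and obtained similar hardness results for the two. We show that their approximability differs, already in the plane.

An instance consists of n points, which may coincide, and an integer k. A *k-split* is a partition of the points into at most k clusters. The *cost* of a set B is

$$S(B)=\sum_{\{x,y\}\subseteq B}\|x-y\|,$$

and the *value* of a split is the largest cost of one of its clusters. Dividing a cluster never raises the value, so requiring exactly k clusters makes no difference when $k\le n$. An algorithm has *ratio* ρ if it always finds a k-split whose value is at most ρ times the least possible.

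We use the names of [G1]. The planar problem is k-2MΣ, the problem on a line is k-1MΣ, and its two-cluster case is 2-1MΣ. The planar problem with diameter in place of S is k-2MM.

Gonzalez [G1, Theorems 3 and 4] states, with the proofs omitted, that k-2MΣ is NP-hard and that its 1.16-approximation problem is NP-hard. We know of no later improvement of either statement. (If 1.16 is read as a relative error, it corresponds to ratio 2.16. Our bound exceeds this as well.)

Neighboring objectives are better understood. The k-2MM problem can be approximated with ratio 2 [G2], and Feder and Greene [FG] proved that ratio 1.969 is NP-hard. Goossens et al. [GPSW] obtained a tight ratio of 2 for bottleneck assignment problems in which each cluster takes one point from each of three classes. For the total of the cluster costs, Cohen-Addad, Karthik and Lee [CKL] gave hardness results in general metrics.

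Closest to our one-dimensional results is the work of Ahmadian et al. [ABF], who minimize the largest sum of distances to a facility. For that objective they prove strong NP-hardness and give an approximation scheme on the line. Kel'manov, Pyatkin and Khandeev [KPK] proved NP-completeness for problems that balance the quadratic scatter of two clusters.

Table 1 lists our results.

| Space | Clusters | Result |
|---|---|---|
| Euclidean plane | k in the input | every constant ratio below 2.9455… is NP-hard |
| $\ell_1$ or $\ell_\infty$ plane | k in the input | every constant ratio below 3 is NP-hard |
| line | two | NP-complete, with coordinates in binary |
| line | k in the input | strongly NP-complete |
| line | k in the input | ratio 1+ε in quasi-polynomial time, for fixed ε > 0 |

*Table 1. Results for the objective MΣ*

In particular, the ratio 2 available for k-2MM is unattainable for k-2MΣ unless P = NP. We do not give a matching algorithm in the plane, and the exact threshold there remains open.

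Section II proves the planar bounds. Starting from exact cover follows [G1], and transmitting a choice along a chain of points is a standard device [FPT, FG]. The large gap comes from combining long chains that can only be clustered in pairs with twelve-point blocks that admit triples but no quadruples. Section III treats the line.

## II. The Complexity of the k-2MΣ Approximation Problem

We reduce from the following problem, which Dyer and Frieze [DF] proved NP-complete.

> **Planar Exact Cover by Three Sets.** The input is a set X of 3q elements and a family C of m three-element subsets of X. Each element lies in at least one and at most three of the subsets, and the bipartite incidence graph is planar. Does some subfamily of C partition X?

We first describe the points and isolate the properties that their distances must have (Lemma 1). We then place one block (Lemma 2) and the whole instance (Lemma 3).

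> **Blocks.** For each $c\in C$ and $e\in c$ there is an *arm* of four points $p_{ce},h_{ce},h'_{ce},x_{ce}$. The three arms of c form the *block* $Q_c$.
>
> **Wires.** For each $e\in X$ there is a *wire* $T_e$ with an odd number of points. It contains a distinct *terminal* $y_{ce}$ for each $c\ni e$. All blocks and wires are disjoint.
>
> **Number of clusters.** With $W=\sum_e|T_e|$, put $k=(W+q)/2+4m$. This is an integer because $W\equiv 3q \pmod 2$.

A placement of these points is *ρ-good* if it has the following two properties.

**(A)** Each of the sets
$$\{x_{ce},y_{ce}\},\quad \{p_{ce},h_{ce},h'_{ce}\},\quad \{h_{ce},h'_{ce},x_{ce}\},\quad \{p_{ce}:e\in c\}$$
costs at most 1. For each terminal $y_{ce}$, the set $T_e\setminus\{y_{ce}\}$ can be partitioned into pairs of cost at most 1.

**(B)** Every set of at least two points that costs less than ρ is one of the following:

- a set of at most three points of one block;
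- a pair of points of one wire;
- a *mixed pair*, consisting of a point of $Q_c$ and a point of $T_e$ with $e\in c$.

**Lemma 1:** Suppose the placement is ρ-good. If (X,C) has an exact cover, there is a k-split of value at most 1. Otherwise every k-split has value at least ρ.

**Proof:** Let C′ be an exact cover. For $c\in C'$, use the three pairs $\{x_{ce},y_{ce}\}$ and the three triples $\{p_{ce},h_{ce},h'_{ce}\}$. For $c\notin C'$, use $\{p_{ce}:e\in c\}$ and the three triples $\{h_{ce},h'_{ce},x_{ce}\}$. Each wire has lost exactly one terminal, so its other points can be paired. All costs are at most 1, and the number of clusters is
$$6q+4(m-q)+(W-3q)/2=k.$$

Conversely, consider a k-split of value less than ρ. Let u be the number of its clusters that contain exactly one wire point, and let $u'\le u$ be the number of mixed pairs. By (B), all other wire points are paired within their own wires. Every wire has odd size, so every wire contributes to u, and $u\ge3q$.

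Exactly $(W+u)/2$ clusters contain wire points. The other clusters cover $12m-u'$ block points, at most three each. Hence the number of clusters is at least
$$\frac{W+u}{2}+\frac{12m-u'}{3}\ \ge\ \frac W2+4m+\frac u6\ \ge\ k.$$
Equality must hold throughout. Thus every wire takes part in exactly one mixed pair, and every cluster contained in a block has exactly three points.

A block has twelve points, so the number of its mixed pairs is divisible by three. It has at most one such pair for each of its three elements. It therefore has either none, or one with each of its three wires. The sets whose blocks have three mixed pairs form an exact cover. □

To place a block, take three rays from a center o. In the Euclidean plane they meet at angles of 120°, and we put $r=\sqrt3/9$. In the $\ell_1$ plane they point in three of the four axis directions, and we put $r=1/6$. Each ray carries one arm and its terminal, as in figure 1. The points h and h′ coincide.

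```
                  o --- p ------ h,h' ------ x ------------ y
distance from o:        r       r+1/2       r+1            r+2
```
*figure 1*

Say that a point at distance $r+s$ from o has *offset* s. Points with offsets s and t on different rays are at distance
$$D(s,t)=\sqrt{(r+s)^2+(r+t)^2+(r+s)(r+t)}$$
in the Euclidean case, and $D(s,t)=1/3+s+t$ in the $\ell_1$ case. In both cases D increases in each argument, $D(0,0)=1/3$, and $D(\frac12,\frac12)>1$.

Put $\lambda=D(0,\frac12)$ and $\rho_*=4/3+2\lambda$. Then λ equals $\sqrt{13+6\sqrt3}/6$ and $5/6$ respectively, so
$$\rho_*=\frac{4+\sqrt{13+6\sqrt3}}{3}\quad\text{(Euclidean)},\qquad \rho_*=3\quad(\ell_1).$$

**Lemma 2:** Any four points of a block cost at least $\rho_*$.

**Proof:** We distinguish the ways in which the points can be distributed among the arms.

*Four on one arm.* The cost is $4\cdot\frac12+1=3\ge\rho_*$.

*Three and one.* The three points span a length of at least 1/2, so they cost at least 1. Their sorted offsets are at least $0,\frac12,\frac12$. Their distances to the fourth point therefore add at least $1/3+2\lambda$, for a total of at least $\rho_*$.

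*Two and two.* The sorted offsets of each pair are at least $0,\frac12$. The four distances between the arms sum to at least $1/3+2\lambda+D(\frac12,\frac12)>\rho_*$.

*Two, one and one.* If the pair is $\{h,h'\}$, the cost is at least $4\lambda+1/3$, which exceeds $\rho_*$ because $\lambda>1/2$. Otherwise the pair has length at least 1/2, and the cost is at least $1/2+2(1/3+\lambda)+1/3>\rho_*$. □

**Lemma 3:** For either norm, a $\rho_*$-good placement with polynomially many points and polynomially bounded coordinates in $\mathbb Q(\sqrt3)$ can be constructed in polynomial time.

**Proof:** A planar graph of maximum degree four can be drawn in polynomial time on a square grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [V, TT]. Draw the incidence graph in this way, and give the grid edges length 100.

Let v be the vertex of a set c. Take v as the origin and rotate by a multiple of 90° so that its three paths leave toward the west, east and north. Put $R=r+2$.

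- In the Euclidean case, take $o=(0,R/2)$ and rays in the directions 90°, 210° and 330°. The terminals fall at $(0,3R/2)$ and $(\pm\sqrt3R/2,0)$.
- In the $\ell_1$ case, take $o=v$ and rays along the three paths. The terminals fall at $(0,R)$ and $(\pm R,0)$.

Each terminal lies on the first grid edge of one path, at a distance between 3/2 and 4 from v. Label it and its arm by the element to which that path leads. Erase the part of the path between v and the terminal.

Once this is done for all sets, one tree remains for each element e. It consists of whole or shortened grid edges, with lengths between 96 and 100. Divide each of these into 100 equal *steps*, and let $T_e$ be the set of endpoints of the steps. Every step has length between 0.96 and 1.

The tree has at most three legs, which start at the vertex of e, and each leg has an even number of steps. Thus $|T_e|$ is odd. If a terminal is removed, pair consecutive points along its leg, starting with the vertex of e. Then pair consecutive points along the other legs. The remaining requirements of (A) follow from figure 1 and $D(0,0)=1/3$.

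For (B) we need four facts.

(i) *Points of different wires are at least 3 apart.* If they lie on disjoint grid edges, their distance is at least 100. Otherwise they lie on two edges incident with the same set vertex. On opposite edges their distance is at least $2\cdot\frac32$. On perpendicular edges it is at least $3R/2>3$ in the Euclidean case, and at least $2R>3$ in the $\ell_1$ case.

(ii) *Three points of one wire cost more than 3.* Any two are at least 0.96 apart. Grid edges meet at angles of at least 90°, so two points not joined by a step are at least $0.96\sqrt2$ apart. A tree has no triangle, so the cost is at least $0.96(2+\sqrt2)>3$.

(iii) *The block $Q_c$ is more than 90 away from all other blocks, and from all wires $T_e$ with $e\notin c$.* This holds because every block lies within distance 3 of its set vertex.

(iv) *A block point and a wire point are at least 3/2 apart, unless they are $x_{ce}$ and $y_{ce}$.* Only the three grid edges at the block's set vertex need checking. A terminal is at distances $2,\frac32,\frac32,1$ from the points of its own arm, and at least R from the other arms. Every other wire point on these edges is at least $r+5/2$ from o. Indeed, on an edge collinear with o its distance is at least $R+0.96$. On a horizontal edge in the Euclidean case, its abscissa has absolute value at least
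$$\sqrt3R/2+0.96>2.85>r+5/2.$$
Since the block lies within $r+1$ of o, (iv) follows.

Now let B have at least two points and cost less than $\rho_*\le3$. If B has only block points, (iii) and Lemma 2 show that it consists of at most three points of one block. If it has only wire points, (i) and (ii) show that it is a pair in one wire.

Suppose B has points of both kinds. A triple with points of both kinds contains two block-wire pairs that share a point. The pairs $\{x_{ce},y_{ce}\}$ are mutually disjoint, so by (iv) the triple has a side of length at least 3/2. By the triangle inequality it costs at least 3. Hence B is a pair, and by (iii) it is a mixed pair. □

**Theorem 1:** For every constant ρ with $1\le\rho<(4+\sqrt{13+6\sqrt3})/3$, it is NP-hard to approximate k-2MΣ with ratio ρ in the Euclidean plane. In the $\ell_1$ and $\ell_\infty$ planes the same holds for $1\le\rho<3$. These statements hold for distinct points with polynomially bounded integer coordinates.

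**Proof:** Choose a small constant $\eta>0$ with $\rho(1+6\eta)<\rho_*-12\eta$. Move the points of Lemma 3, by at most η each, to distinct points of a rational grid of constant mesh. This is possible because only the pairs h, h′ coincide, and all other distances are at least 1/3.

If an exact cover exists, the split of Lemma 1 now has value at most $1+6\eta$, since its clusters have at most three points.

Suppose instead that there is no exact cover. The cost of a set of at most four points has changed by at most 12η. By (B), every set of four or more points now costs at least $\rho_*-12\eta$. A k-split of smaller value would thus have only clusters of at most three points, and its value before the move would have been below $\rho_*$. This contradicts Lemma 1.

An algorithm with ratio ρ therefore distinguishes the two cases. Scaling makes the coordinates integers. Finally, $(x,y)\mapsto(x+y,x-y)$ is an isometry from the $\ell_1$ plane to the $\ell_\infty$ plane. □

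## III. The Complexity of the One-Dimensional Problems

The decision problem asks whether a k-split of value at most w exists. On a line with rational coordinates it belongs to NP. Let the points be $z_1\le\dots\le z_n$, and let $n_t(B)$ count the members of B among the first t of them. Counting the pairs that cross each gap gives
$$S(B)=\sum_{t<n}(z_{t+1}-z_t)\,n_t(B)\,\bigl(|B|-n_t(B)\bigr).\tag{1}$$

The next lemma forces two clusters of equal size to share the leftmost points.

**Lemma 4:** Let $N\ge1$ be an integer, $M=20N^2$ and $w_0=2NM(M+N)$. Place 3N points at 0, M points at $M+N$, and $M+N$ points at 2M. In every 2-split of value at most $w_0$, one cluster consists of 2N points of the first group and the entire second group. In any split of this form, both clusters have $M+2N$ points and cost exactly $w_0$.

**Proof:** Let the clusters A and B take $a_0,a_1,a_2$ and $b_0,b_1,b_2$ points from the three groups. Then
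$$S(A)=(M+N)a_0a_1+2Ma_0a_2+(M-N)a_1a_2,$$
and likewise for B. This gives the last assertion.

Suppose both costs are at most $w_0$, and name the clusters so that $a_1\ge M/2$. Since $M\ge20N$,
$$a_2\le\frac{4N(M+N)}{M-N}<5N.$$
Hence $b_2\ge M-4N$, and
$$b_1\le\frac{2NM(M+N)}{(M-N)(M-4N)}<3N.$$
Hence $a_1\ge M-3N$. Using $M=20N^2$, we obtain
$$a_0\le\frac{2NM}{M-3N}<2N+1,\qquad b_0\le\frac{N(M+N)}{M-4N}<N+1.$$
Thus $a_0=2N$ and $b_0=N$. Substitution gives
$$S(A)+S(B)-2w_0=a_2\bigl(2MN+(M-N)a_1\bigr)+b_1\bigl((M-N)b_2-N(M+N)\bigr).$$
The factors multiplying $a_2$ and $b_1$ are positive, so $a_2=b_1=0$. □

**Theorem 2:** The 2-1MΣ decision problem, with coordinates written in binary, is NP-complete.

**Proof:** We reduce from Partition [GJ], which asks whether positive integers $s_1,\dots,s_N$ with sum σ have a subfamily with sum σ/2.

Take the instance of Lemma 4 and write $S_0$ for its cost function, which is integer valued. Put
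$$H=M+2N,\qquad f(j)=j(H-j),\qquad \Lambda=2H^2\sigma.$$
On $\{0,\dots,2N\}$ the function f is integer valued, strictly increasing and at most $H^2/4$. Also $f(i)-f(i-1)=H-2i+1$.

Multiply all coordinates by $\Lambda^{N+1}$. Then move the first 2N points to the left so that the gaps $\gamma_t=z_{t+1}-z_t$ become
$$\gamma_{2i-1}=\frac{s_i}{H-2i+1},\qquad \gamma_{2i}=\Lambda^i\qquad(1\le i\le N).$$
N points remain at 0. Define
$$E=\frac\sigma2+\sum_{i=1}^N\gamma_{2i-1}f(i-1),\qquad w=\Lambda^{N+1}w_0+\sum_{i=1}^N\Lambda^if(i)+E.$$
All these numbers have polynomial length. For $1\le i\le N+1$ we have
$$E+\sum_{1\le j<i}\Lambda^jf(j)\ \le\ \frac\Lambda2+\frac{\Lambda^i}4\ <\ \Lambda^i.\tag{2}$$
By (1), every set B satisfies
$$S(B)=\Lambda^{N+1}S_0(B)+\sum_{t\le2N}\gamma_t\,n_t(B)\bigl(|B|-n_t(B)\bigr).$$

Let (A,B) have value at most w. By (2) with $i=N+1$, both $S_0$-costs are at most $w_0$. The split therefore has the form in Lemma 4, and both clusters have size H and $S_0$-cost $w_0$.

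Suppose that $n_{2i}(A)\ne i$ for some $i\le N$, and take the largest such i. One cluster contains more than i of the first 2i points. Its cost is at least
$$\Lambda^{N+1}w_0+\sum_{j=i}^N\Lambda^jf(j)+\Lambda^i,$$
which exceeds w by (2). Hence each cluster contains exactly one of $z_{2i-1},z_{2i}$ for every $i\le N$.

Consider any split that has this property and the form in Lemma 4, and let $I=\{i\le N:z_{2i-1}\in A\}$. Then
$$S(A)=w-\frac\sigma2+\sum_{i\in I}s_i,\qquad S(B)=w-\frac\sigma2+\sum_{i\notin I}s_i.$$
Every I arises in this way, by giving A the second group and the N points that remain at 0. Both costs are at most w exactly when I solves the Partition instance. □

Large coordinates are necessary in Theorem 2 unless P = NP. For fixed k and integer coordinates, one can guess the cluster sizes and evaluate (1) from left to right, storing all attainable vectors of counts and partial costs. This takes pseudo-polynomial time.

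When k is part of the input, small coordinates suffice. Compare the result of [ABF] for facility loads.

**Theorem 3:** The k-1MΣ decision problem is strongly NP-complete.

**Proof:** In 3-Partition we are given integers $s_1,\dots,s_{3k}$ strictly between β/4 and β/2, with sum kβ, and must divide them into k triples of sum β. This is NP-complete for polynomially bounded integers β [GJ]. Put
$$K=3k+2,\qquad U=K(\beta+1)-1,\qquad M=2kU(U+1)+1,\qquad w=MU.$$
Place M *anchor* points at each of $0,\dots,k-1$, and one *item* point at $-Ks_j$ for each j.

Given a 3-partition, join each triple to the anchors at a different location. Each cluster costs at most $M(K\beta+3k)+K\beta\le MU$.

Conversely, take a k-split of value at most w. If a cluster has $a>M$ anchors, each of them is at distance at least 1 from at least $a-M$ others. Thus $a(a-M)/2\le MU$, which gives $a\le M+2U$. There are kM anchors in total, so every cluster has at least $M-2kU$ of them.

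A cluster whose items have sum at least β+1 would then cost at least
$$(M-2kU)(U+1)=w+1.$$
Hence all item sums are at most β. Their total is kβ, so there are k clusters, each with item sum exactly β and therefore with three items. □

Theorems 2 and 3 also hold for distinct points. Clear all denominators, replace $z_t$ by $n^3z_t+t$, and replace w by $n^3(w+1)-1$. The added terms raise each cost by an amount in $[0,n^3)$, so the answer is unchanged.

Our last result limits how far the dimension in Theorem 1 can be lowered. It uses the familiar technique of rounding distant points to coarse dyadic intervals.

**Theorem 4:** For $0<\varepsilon\le1$, the k-1MΣ problem can be approximated with ratio 1+ε in time $n^{O(\varepsilon^{-1}\log(n/\varepsilon))}$ times a polynomial in the input length.

**Proof:** The optimum OPT is zero exactly when there are at most k distinct positions. Otherwise it lies between d and $n^2d$ for some interpoint distance d. By trying polynomially many values in n and 1/ε, we may assume that we know w with $\mathrm{OPT}\le w\le(1+\varepsilon)\mathrm{OPT}$. Scale so that $w=1$. We find a split of value at most $1+3\varepsilon$, and replacing ε by ε/7 then gives the theorem.

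Let $\delta=\varepsilon/n^2$. A *cell* is an interval $J=[j2^i\delta,(j+1)2^i\delta)$, with integers j and $i\ge0$, whose length |J| is at most 1. It is *live* at z if its distance from z is at most $2|J|/\varepsilon$. At most $L=O(\varepsilon^{-1}\log(n/\varepsilon))$ cells are live at any position.

For two cells, call the supremum of the distances between their points their *span*. A *pattern* at z is a multiset of at most n cells, all live at z, whose pairwise spans sum to at most $1+3\varepsilon$.

A *plan* selects at most k input points and a pattern at each. It also assigns every input point to a cell containing it, so that each cell receives as many points as it has occurrences in the patterns. Filling these occurrences with the assigned points turns a plan into a k-split of value at most $1+3\varepsilon$.

We claim that a plan exists. In each cluster B of an optimal split, choose $z\in B$ minimizing $\sum_{x\in B}|x-z|$. By averaging,
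$$|B|\sum_{x\in B}|x-z|\le2S(B)\le2.$$
Assign $x\in B$ to the largest cell J(x) that contains it and has length at most $\max(\delta,\varepsilon|x-z|)$. Since $|x-z|\le1$, we have $2|J(x)|>\varepsilon|x-z|$, so J(x) is live at z. The pairwise spans of these cells sum to at most
$$S(B)+|B|\sum_{x\in B}|J(x)|\ \le\ 1+n^2\delta+2\varepsilon=1+3\varepsilon.$$
They form a pattern at z, which proves the claim.

To find a plan, process the input points from left to right. At each point, choose its cell and possibly a pattern. The *balance* of a cell is the number of its occurrences in patterns so far, minus the number of points assigned to it so far. In a plan, balances always lie in $[-n,n]$.

Each step changes only the balances of cells live at the current point. The positions at which a cell is live form an interval. In a plan, therefore, every cell that is not currently live has balance zero.

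It is enough to store the number of patterns used and the balances of the live cells. Discard a state if it uses more than k patterns, if a balance leaves $[-n,n]$, or if a cell with nonzero balance ceases to be live. Accept if all balances are zero at the end. There are $n^{O(L)}$ states and $n^{O(L)}$ choices per step. □

Consequently, no constant ratio above one is NP-hard on the line unless every problem in NP can be solved in quasi-polynomial time. If NP has no such algorithms, two is the least dimension in which a result like Theorem 1 can hold.
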